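# ON APPROXIMATE CONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

This paper determines the cones to which the following theorem of Hyers and Ulam [6] extends.

**THEOREM 1:** Let $K\subset\mathbb R^n$ be convex, and let $f:K\to\mathbb R$ satisfy
$$f(\lambda x+(1-\lambda)z)\ge\lambda f(x)+(1-\lambda)f(z)-\delta$$
for all $x,z\in K$ and $0\le\lambda\le1$. Then some concave $g$ has $|f-g|\le k_n\delta$ on $K$, where $k_n$ depends only on $n$.

Given a cone $C\subset\mathbb R^m$, Eisenberg [5] calls $F:K\to\mathbb R^m$ a *$C$-function* if
$$G_F(x,z,\lambda)=F(\lambda x+(1-\lambda)z)-\lambda F(x)-(1-\lambda)F(z)\tag{1}$$
always lies in $C$. He notes that for a finite (finitely generated) cone this reduces to conditions on finitely many real functions, while other cones require infinitely many.

Suppose that $G_F$ is only known to lie within $\delta$ of $C$. Theorem 1 corrects each of these real functions separately. We ask whether they can be corrected together, that is, whether $F$ is close to a $C$-function. For a closed pointed cone $C$ with interior, and a compact convex set $K\subset\mathbb R^n$ with interior, we prove the following.

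- If $n=1$, a bound proportional to $\delta$ holds exactly when $C$ is finite (Theorem 2).
- If $n\ge2$, it holds exactly when $C$ is simplicial (Theorem 3).
- For every $C$ there is a bound of order $\delta^{1/2}$ if $n=1$ and $|F|\le1$, and one of order $\delta^{1/3}$ in any dimension if $F$ is 1-Lipschitz. The first exponent is sharp for the circular cone (Theorem 4).
- If $C$ is not simplicial, then on a fixed five-dimensional $K$ there is no bound tending to zero with $\delta$, even for continuous $F$ with $|F|\le1$ (Theorem 5).

The last result applies, for example, to the positive semidefinite matrices of any order at least two, and to the cone over a square. Thus a function can satisfy the defining inequality as accurately as we please and stay a fixed distance from all its solutions.

The real-valued problem is well understood, including the best constants; see Dilworth, Howard and Roberts [4]. Simplicial cones have other characterizations, by Riesz interpolation [1] and by tensor products [2], and we use the first of these. I know of no earlier determination of the cones for which Theorem 1 holds. Other borrowed ideas are credited where they occur.

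## II. BASIC DEFINITIONS

Throughout, $K\subset\mathbb R^n$ is compact and convex with nonempty interior, and $C\subset\mathbb R^m$ is a closed convex cone that has nonempty interior and contains no line. The cone is *simplicial* if it is generated by a basis. We write $yv$ for the inner product, $|v|$ for the Euclidean norm, and $\|F\|=\sup_K|F|$. Put
$$C^+=\{y:\ yc\ge0\text{ for all }c\in C\}.$$
Then $F$ is a $C$-function if and only if $yF$ is concave for every $y\in C^+$. Fix $e$ such that the unit ball about $e$ lies in $C$, so that $ye\ge|y|$ on $C^+$.

**DEFINITION:** The *defect* of $F$ is
$$\delta(F)=\sup\operatorname{dist}(G_F,C)=\sup\{-yG_F(x,z,\lambda):\ y\in C^+,\ |y|=1\},$$
the suprema being taken over all $x,z,\lambda$. We write $d(F)$ for the infimum of $\|F-\Phi\|$ over all $C$-functions $\Phi$ on $K$. The cone is *stable on $K$* if there is a constant $L$ with $d(F)\le L\delta(F)$ for all $F$.

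No continuity is required of $F$ or $\Phi$. An invertible affine change of $K$ does not affect $L$. The letters $A,A_1,\dots$ denote positive constants, and $A$ may change from line to line.

The first lemma lets us disregard a defect wherever some $C$-function has room to spare.

**LEMMA 1:** Let $Q$ be a continuous $C$-function and let $H$ be continuous. Suppose that $-yG_H(x,z,\lambda)\le a$ whenever $y\in C^+$, $|y|=1$ and $yG_Q(x,z,\lambda)=0$. Then $\delta(MQ+H)\le a+1$ for large $M$.

**PROOF:** The set of $(y,x,z,\lambda)$ with $-yG_H\ge a+1$ is compact, and $yG_Q$ is positive on it. Hence $MyG_Q+yG_H\ge0$ there for large $M$. Elsewhere $-MyG_Q-yG_H<a+1$. Q.E.D.

## III. ONE VARIABLE

**THEOREM 2:** If $n=1$, then $C$ is stable on $K$ if and only if $C$ is finite.

The proof needs a decomposition. Call $\varphi$ a *polygon* if it is a continuous, real- or vector-valued, piecewise linear function on $\mathbb R$ that has finitely many knots and vanishes outside $K$. Let $J_x\varphi$ be the jump of its slope at $x$, and put
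$$V(\varphi)=\sum_x|J_x\varphi|,\qquad\langle\varphi'',F\rangle=\sum_x(J_x\varphi)F(x).$$

**LEMMA 2:** Let $C$ be finite, and let the unit vectors $y_1,\dots,y_k$ generate $C^+$. Every polygon $\varphi$ with values in $C^+$ can be written $\sum\varphi_jy_j$, where the $\varphi_j$ are nonnegative polygons and $\sum V(\varphi_j)\le AV(\varphi)$. The constant depends only on the $y_j$.

**PROOF:** For a real polygon $u$ we have $V(u_+)\le2V(u)$, an elementary form of an estimate of Savaré [9]. Indeed, on each component of $\{u>0\}$ the first slope is positive and the last is negative. The sum of their absolute values is therefore at most the variation of the slope inside the component. Since $\min(u,v)=u-(u-v)_+$, it follows that $V(\min(u,v))\le3V(u)+2V(v)$.

For $y\in C^+$ let $s_j(y)$ be the largest $s$ with $y-sy_j\in C^+$. It is the minimum of the finitely many linear forms $yc/y_jc$, where $c$ runs through the generators of $C$ with $y_jc>0$. Define successively
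$$\psi_0=\varphi,\qquad\varphi_j=s_j(\psi_{j-1}),\qquad\psi_j=\psi_{j-1}-\varphi_jy_j.$$
All these are polygons with $V\le AV(\varphi)$. Each value of $\psi_k$ is a nonnegative combination of the $y_j$. A positive coefficient on $y_j$ would contradict the maximality in the definition of $\varphi_j$. So $\psi_k=0$. Q.E.D.

**PROOF OF THEOREM 2:** Let $C$ be finite and $\delta=\delta(F)<\infty$. Take a finite set $X\subset K$ containing the end points, and identify functions on $X$ with their piecewise linear interpolants. The $C$-functions among them form the closed cone given by $-J_x\Phi\in C$ at the interior points of $X$.

Let $d_X$ be the distance of $F|_X$ from this cone. If $d_X>0$, there is a linear functional of norm one that is nonpositive on the cone and equals $d_X$ at $F|_X$. It vanishes on affine functions, so it has the form $\sum\varphi(x)J_x\Phi$, summed over the interior points of $X$. The jumps can be prescribed freely, so $\varphi(x)\in C^+$.

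Extend $\varphi$ to a polygon with knots in $X$. Summation by parts gives
$$\sum\varphi(x)J_x\Phi=\langle\varphi'',\Phi\rangle,\tag{2}$$
and hence $V(\varphi)=1$. The same identity shows that $\langle u'',g\rangle\le0$ for every nonnegative polygon $u$ and every concave $g$. By Theorem 1 and Lemma 2,
$$d_X=\sum_j\langle\varphi_j'',y_jF\rangle\le k_1\delta\sum_jV(\varphi_j)\le Ak_1\delta.$$

The functions $\Phi$ on $K$ with $\|\Phi-F\|\le Ak_1\delta$ form a compact set in the product topology. Each condition $G_\Phi(x,z,\lambda)\in C$ is closed, and we have shown that any finitely many can be met. Hence all can be met, and $C$ is stable.

Now suppose that $C$ is not finite. By Straszewicz's theorem [8, Theorem 18.6], $C^+$ has infinitely many exposed rays. Choose two of them, with unit generators $y_1,y_2$, such that $\varepsilon=|y_1-y_2|<1$ is as small as we like. Choose $c_i\in C$ such that, within $C^+$, $yc_i$ vanishes exactly on the ray of $y_i$. Take $K=[-1,2]$ and
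$$Q(t)=-(-t)_+^2\,c_1-(t-\varepsilon)_+^2\,c_2,\qquad H(t)=\varepsilon^{-1}(-t)_+\,y_1.$$

Let $y\in C^+$ be a unit vector such that $yQ$ is affine on a nondegenerate interval. Either the interval lies in $[0,2]$, where $H=0$, or $y=y_1$ and the interval lies in $[-1,\varepsilon]$. On the latter, $0\le y_1H(t)+t/\varepsilon\le1$. By Lemma 1, $F=MQ+H$ has $\delta(F)\le2$ for large $M$.

Let $\Phi$ be a $C$-function with $\|\Phi-F\|\le D$, and put $\Psi=\Phi-MQ$. Then $y_1\Psi$ is concave on $[-1,\varepsilon]$ and $y_2\Psi$ is concave on $[0,2]$. The vector $v=(\Psi(\varepsilon)-\Psi(0))/\varepsilon$ has $|v|\le2D/\varepsilon$, and
$$y_1v\le y_1(\Psi(0)-\Psi(-1))\le2D-1/\varepsilon,\qquad y_2v\ge y_2(\Psi(1+\varepsilon)-\Psi(\varepsilon))\ge-2D.$$
Thus $1/\varepsilon-4D\le(y_2-y_1)v\le2D$. So $d(F)\ge1/(6\varepsilon)$, and $C$ is not stable. Q.E.D.

## IV. SEVERAL VARIABLES

**THEOREM 3:** If $n\ge2$, then $C$ is stable on $K$ if and only if $C$ is simplicial.

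The main case is that of a finite cone. Let $y_1,\dots,y_k$ be its inward facet normals. Call a homogeneous quadratic map $q:\mathbb R^2\to C$ *admissible* if none of the forms $y_iq$ is identically zero, and the degenerate ones among them have, between them, at least two null directions.

Denote the distinct null directions by unit vectors $\tau_1,\dots,\tau_p$, no two parallel. Let $\ell_j$ be a linear form of norm one that vanishes at $\tau_j$, and put
$$I_j=\{i:\ y_iq(\tau_j)=0\},\qquad Y_j=\operatorname{span}\{y_i:\ i\in I_j\}.$$
The sets $I_j$ are disjoint, and $y_iq$ is a positive multiple of $\ell_j^2$ for $i\in I_j$.

**LEMMA 3:** Suppose that $m\ge2$, and that $C$ is finite and is not a direct sum of two nonzero cones. Then for some admissible $q$ the sum $Y_1+\dots+Y_p$ is not direct.

**PROOF:** If $c,c'$ are relatively interior to two different facets, then $x_1^2c+x_2^2c'$ is admissible. Choose an admissible $q$ with as many degenerate forms as possible.

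Fix $j$, and let $w$ be orthogonal to $Y_l$ for all $l\ne j$, with $y_iw\ge0$ for $i\in I_j$. We claim that $w\in C$. Otherwise, as $s$ increases from zero, there is a first value at which one of the previously definite forms $y_i(q+s\ell_j^2w)$ degenerates. These forms remain positive at $\tau_j$. The previously degenerate forms remain nonzero and keep their null directions. This contradicts the choice of $q$.

In particular, a vector orthogonal to all the $Y_j$ lies in $C\cap(-C)$, so the $Y_j$ span $\mathbb R^m$. If their sum were direct, $\mathbb R^m$ would also be the direct sum of the nonzero spaces $\bigcap_{l\ne j}Y_l^\perp$. By the claim, the components of each vector of $C$ would lie in $C$. This would decompose $C$, contrary to hypothesis. Q.E.D.

**PROOF OF THEOREM 3:** If $C$ is simplicial, apply Theorem 1 to the coordinates of $F$ in a basis generating $C$.

If $C$ is not finite, compose the examples of Theorem 2 with an affine map of $K$ onto $[-1,2]$. The defect does not increase. The distance does not decrease, because some segment in $K$ maps onto $[-1,2]$.

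It remains to treat a finite cone that is not simplicial. Stability passes to direct summands by projection, so we may assume that Lemma 3 applies. After renumbering the directions, we have numbers $\mu_i$, indexed by $I_1\cup\dots\cup I_p$, and a vector $w$ such that
$$\sum_i\mu_iy_i=0,\qquad\sum_{i\in I_1}\mu_iy_iw=1.\tag{3}$$

*The construction.* On $\mathbb R^2$ put
$$P(x)=|x|^{2h}\sum_jq(\tau_j)\prod_{l\ne j}\ell_l(x)^4.$$
For $i\in I_j$ we have $y_iP=\ell_j^4P_i$, where $P_i$ is homogeneous and positive away from the origin. In polar coordinates $P_i=|x|^bu_i(\vartheta)$, with $u_i>0$ independent of $h$. Its Hessian in the polar frame is
$$|x|^{b-2}\begin{pmatrix}b(b-1)u_i&(b-1)u_i'\\(b-1)u_i'&bu_i+u_i''\end{pmatrix}.$$
Fix the integer $h$ so large that all these matrices are positive definite for $x\ne0$.

Let $\psi$ be smooth and compactly supported, with $\psi(s)=s^{p-1}$ for $|s|\le p$. Let $\chi$ be smooth, equal to $0$ for $|x|\le1/2$ and to $1$ for $|x|\ge1$. For small $\rho>0$ put
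$$T(x)=(\tau_1x)\,\psi(\ell_1(x)/\rho),\qquad H=\chi Tw-B\rho^{-2}P.$$
Note that $T$ is affine along lines of direction $\tau_1$, and that $(1-\chi)T$ is bounded independently of $\rho$.

Let $i\in I_j$ with $j\ne1$. On the support of $\chi T$ we have $|x|\ge1/2$ and $|\ell_1|\le A\rho$. For small $\rho$ this gives $|\ell_j|\ge|x|/A$. On that support, the second derivative of $\chi T$ in direction $\tau_j$ is at most $A\rho^{-2}|x|$ in absolute value, while that of $y_iP$ is at least $|x|/A$. We can therefore fix $B$, independent of $\rho$, so that $y_iH$ is concave along every line of direction $\tau_j$.

For $i\in I_1$, the function $y_iH$ differs by a bounded amount from $(y_iw)T-B\rho^{-2}y_iP$, which is concave along every line of direction $\tau_1$.

Now $Q=-q$ is a $C$-function, with $G_Q=\lambda(1-\lambda)q(x-z)$. Suppose that $yG_Q=0$, where $y\in C^+$ is a unit vector, $x\ne z$ and $0<\lambda<1$. Then $x-z$ is parallel to some $\tau_j$, and $y$ is a nonnegative combination of the $y_i$ with $i\in I_j$. The coefficients are bounded, since each $y_ie>0$. By Lemma 1, on any given compact convex plane set and for large $M$,
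$$\delta(MQ+H)\le A_1,\tag{4}$$
where $A_1$ depends neither on $\rho$ nor on the set.

*The contradiction.* Suppose that $C$ is stable on $K$. Without changing the stability constant, we may assume that $K$ contains the ball of radius $r$ about the origin, with $r$ as large as we like. Regard $MQ+H$ as a function of the first two coordinates. By (4), some $C$-function $\Phi$ lies within $A_2$ of it, where $A_2$ is independent of $r$ and $\rho$.

On the disc of radius $r$ in the plane of these coordinates, put
$$g_i=y_i(\Phi-MQ)-(y_iw)T\quad(i\in I_1),\qquad g_i=y_i(\Phi-MQ)\quad(i\in I_j,\ j\ne1).$$
By (3),
$$\sum\mu_ig_i=-T.\tag{5}$$

Let $i\in I_j$, and consider a chord of direction $\tau_j$ passing within $p\rho$ of the origin. On it $y_iQ$ is constant, so $g_i$ is concave. Also $\rho^{-2}y_iP=O(\rho^2)$ on it, for fixed $r$. If $j\ne1$ and $\rho$ is small, the chord misses the support of $\chi T$. Hence $|g_i|\le A_3$ on the chord, with $A_3$ independent of $r$, once $\rho$ is small enough in terms of $r$. Concavity now gives
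$$|g_i(x+\rho\tau_j)-g_i(x)|\le4A_3\rho/r\qquad(|x|\le p\rho).$$

Let $\Delta$ be the product of the $p$ difference operators with steps $\rho\tau_1,\dots,\rho\tau_p$, evaluated at the origin. The last inequality gives $|\Delta g_i|\le2^{p+1}A_3\rho/r$ for every $i$. Direct calculation gives
$$\Delta T=\rho\,(p-1)!\prod_{j\ne1}\ell_1(\tau_j),$$
a fixed nonzero multiple of $\rho$. For large $r$ this contradicts (5). Q.E.D.

## V. WEAKER ESTIMATES

The examples above contain a very large multiple of $Q$. With a bound on $F$, some estimates hold for every cone.

**THEOREM 4:**

(a) If $n=1$ and $F$ is bounded, then $d(F)\le A\sqrt{\delta(F)\|F\|}$, with $A$ depending only on $C$. For the circular cone in $\mathbb R^3$, no bound $d(F)=o(\delta(F)^{1/2})$ holds uniformly for $\|F\|\le1$.

(b) For any $n$, if $F$ is 1-Lipschitz, then $d(F)\le A\,\delta(F)^{1/3}$, with $A$ depending only on $C$ and $K$.

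**PROOF:** Write $\delta=\delta(F)$, which we may assume positive.

(a) Put $\eta=\sqrt{\delta\|F\|}$. By the compactness argument of Section III, we may replace $F$ by its piecewise linear interpolant on a finite set. Each $yF$, $y\in C^+$, is then within $k_1\delta|y|$ of a continuous concave function. Choose $y_0$ with $y_0c\ge|c|$ on $C$, and let $g$ be such a concave function for $y_0F$. Since $G_F$ is within $2k_1\delta$ of $C$,
$$|G_F|\le G_g+A\delta.\tag{6}$$

Working from the left, divide $K$ at points $x_0<\dots<x_p$ so that the greatest height of $g$ above its chord is exactly $\eta$ on each interval, except the last, where it is at most $\eta$. Let $l_i=x_i-x_{i-1}$, and let $\bar F,\bar g$ be the interpolants at these points. By (6), $\|F-\bar F\|\le\eta+A\delta$.

On an interval where the height is $\eta$, the slope of the chord differs by at least $\eta/l_i$ from the one-sided slope of $g$ at either end. Consequently
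$$u(x)=\bar g(x)/\eta-(x-x_{p-1})_+/l_p$$
satisfies $J_{x_i}u\le-(1/l_i+1/l_{i+1})$ for $0<i<p$. For a unit vector $y\in C^+$ we have $J_{x_i}(y\bar F)\le2k_1\delta(1/l_i+1/l_{i+1})$. Hence $\bar F+2k_1\delta\,u\,e$ is a $C$-function. Its distance from $F$ is at most $\eta+A\delta(1+\|g\|/\eta)$. Since the original function has $\delta\le2\|F\|$, this is at most $A\eta$.

For sharpness let $C=\{v:\ v_1\ge(v_2^2+v_3^2)^{1/2}\}$, let $K=[0,1]$, and for $0<\sigma<1$ put
$$F(t)=\bigl(-(1-\sigma)t^2/2,\ \cos t,\ \sin t\bigr).$$
The vectors $y(s)=(1,-\cos s,-\sin s)$, $|s|\le\pi$, generate $C^+$. For an absolute constant $a>0$,
$$y(s)F''(t)=\sigma-1+\cos(t-s)\le\sigma-\tfrac12a^2(t-s)^2\le\sigma\cos\frac{a(t-s)}{\sqrt\sigma}.$$
The right side is the second derivative of a function bounded by $\sigma^2/a^2$. Thus $\delta(F)\le A\sigma^2$.

Let $\varphi(t)=\beta(t)y(t)$, where $\beta$ is a smooth probability density with compact support in $(0,1)$. Passing to the limit in second differences shows that $\int\varphi''\Phi\le0$ for every bounded $C$-function $\Phi$. But $\int\varphi''F=\int\varphi F''=\sigma$. So $d(F)\ge\sigma/A$. Since $\|F\|\le2$, the functions $F/2$ prove the assertion.

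(b) If $\delta\ge1$, approximate $F$ by a constant. Otherwise let $\rho=\delta^{1/3}$, let $\beta$ be a smooth probability density with compact support in the interior of $K$, and put
$$F_\rho(x)=\int F((1-\rho)x+\rho z)\beta(z)\,dz.$$
Then $\|F_\rho-F\|\le A\rho$. For a unit vector $y\in C^+$, Theorem 1 writes $yF$ as a concave function plus a function bounded by $k_n\delta$. The average of the first is concave, and the average of the second has Hessian of norm at most $A\delta/\rho^2=A\rho$. Hence $F_\rho-A\rho|x|^2e$ is a $C$-function. Q.E.D.

## VI. BOUNDED FUNCTIONS

Part (a) of Theorem 4 suggests that a bounded function with small defect should always be near a $C$-function, at some rate. In five variables this fails for every cone that is not simplicial.

**THEOREM 5:** Let $K$ be the five-dimensional set of real positive semidefinite $3\times3$ matrices of trace one. If $C$ is not simplicial, there are a constant $c>0$ and continuous functions $F_j:K\to\mathbb R^m$ with
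$$\|F_j\|\le1,\qquad\delta(F_j)\to0,\qquad d(F_j)\ge c.$$

We first construct an almost increasing function on an ordered set that is far from every increasing function. We then place that set in $K$ and extend the function.

Write $v\le_Cv'$ for $v'-v\in C$. Since $C$ is not simplicial, Riesz interpolation fails [1]: there are vectors
$$a_1,a_{-1}\ \le_C\ b_1,b_{-1}$$
with no vector lying above both $a$'s and below both $b$'s. (Otherwise a vector of $C$ below a sum of vectors of $C$ would split into parts of $C$ below the summands. This excludes every linear relation among generators of distinct extreme rays.) Since $C$ is closed and contains no line, there is a $\kappa>0$ such that
$$\max_{\epsilon=\pm1}\max\{\operatorname{dist}(v-a_\epsilon,C),\ \operatorname{dist}(b_\epsilon-v,C)\}\ge\kappa\quad\text{for all }v.\tag{7}$$
Indeed, the left side is continuous and positive, and tends to infinity with $|v|$.

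Fix an even integer $N\ge2$. Constants in this section do not depend on $N$. For even $t$ put $\omega_t=1$ and $c_{t,\epsilon}=-a_\epsilon$. For odd $t$ put $\omega_t=\sqrt2$ and $c_{t,\epsilon}=b_\epsilon$.

**DEFINITION:** A *node of level $t$*, $0\le t\le N$, is a list
$$p=(\xi_0,\dots,\xi_{t-1};\ \eta_t,\dots,\eta_{N-1};\ V_p).$$
The $\xi_j$ and $\eta_j$ are $\pm1$, and $V_p$ is a polynomial of degree less than $N$ in a variable $R$, with coefficients in $\mathbb Z+\sqrt2\,\mathbb Z$. Put
$$S_p=\sum_{j<t}\xi_j\omega_jR^{-j},\qquad U_p=-\sum_{j\ge t}\eta_jR^j.$$
For $t<N$, a *step* leads from $p$ to a node $q$ of level $t+1$ by choosing $\xi_t$, deleting $\eta_t$, and setting
$$V_q=V_p+\eta_tR^tS_q.\tag{8}$$
The *sign* of the step is $\xi_t\eta_t$. We write $p\le q$ if zero or more steps lead from $p$ to $q$.

For large $R$, a node may be pictured as a thin strip in the plane with centre $(U_p,V_p)$ and slope $S_p$. A step passes to a much longer strip containing it, as in digit constructions of Kakeya sets. The sign rule is the Popescu–Rohrlich pattern, which also underlies [2]. Summing it over many positions recalls van Dam's use of that pattern for inner products [3].

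If the constant term of $V_p$ is $i+i'\sqrt2$, with $i,i'$ integers, define
$$f(p)=\tfrac12\sum_{j<t}(c_{j,1}+c_{j,-1})+\tfrac i2(c_{0,1}-c_{0,-1})+\tfrac{i'}2(c_{1,1}-c_{1,-1}).$$
A step of sign $\epsilon$ from level $t$ adds $\epsilon\omega_t$ to the constant term, so it adds $c_{t,\epsilon}$ to $f$. Any two consecutive increments have their sum in $C$. Hence
$$\operatorname{dist}(f(q)-f(p),C)\le A_0\quad\text{whenever }p\le q.\tag{9}$$

Let $\Omega_t$ be the set of nodes of level $t$ for which the two integers in the constant term have absolute value at most $N$, and those in the other coefficients at most $N^2$. These finite sets all have the same size. Let $\Omega$ be their union. For a constant $B$, we have $|f|\le BN$ on every node that lies in $\Omega$ or above a node of $\Omega$.

**LEMMA 4:** Let $h:\Omega\to\mathbb R^m$ satisfy $|h|\le D$. Suppose that the increment of $f+h$ along each step within $\Omega$ lies within $\kappa/2$ of $C$. Then $D\ge\kappa N/16$.

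**PROOF:** The steps of sign $\epsilon$ give a bijection from level $t$ to level $t+1$, since $\xi_t=\epsilon\eta_t$. Such a step changes at most one of the two integers in each coefficient of $V_p$, and changes it by one. The fraction of $\Omega_t$ sent outside $\Omega_{t+1}$ is therefore at most
$$\frac1{2N+1}+\frac{N-1}{2N^2+1}\le\frac1N.$$

Let $h_t$ be the mean of $h$ on $\Omega_t$. Consider the steps of sign $\epsilon$ from $\Omega_t$ into $\Omega_{t+1}$. The means of $h$ over their initial and final nodes are within $2D/N$ of $h_t$ and $h_{t+1}$ respectively. Since distance from $C$ is convex,
$$\operatorname{dist}(c_{t,\epsilon}+h_{t+1}-h_t,\ C)\le\kappa/2+4D/N.$$

Let $v$ and $v'$ be the means of $h_{t+1}-h_t$ over even and odd $t$. Then $|v+v'|=2|h_N-h_0|/N\le4D/N$. Averaging the last inequality shows that all four distances in (7) are at most $\kappa/2+8D/N$. Q.E.D.

**LEMMA 5:** A nonempty finite set of nodes that has an upper bound has a least upper bound.

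**PROOF:** By induction it suffices to treat two nodes $p,p'$, of levels $t\le t'$, with signs $\eta_j,\eta_j'$. Let $s$ be the least integer in $[t',N]$ such that $\eta_j=\eta_j'$ for all $j\ge s$.

A common upper bound $q$ has level at least $s$, and both paths to it use its signs $\xi_j$. From level $s$ on, the two paths have the same signs and add the same amounts in (8). They must therefore already coincide at level $s$. So it suffices to show that $p,p'$ have at most one common upper bound of level $s$.

This is clear if $s=t'$. Otherwise $\eta_{s-1}\ne\eta_{s-1}'$. An upper bound of level $s$ is determined by its signs $\xi_j$, and those with $j<t'$ are prescribed by $p'$. With $\Sigma_j=\sum_{l\le j}\xi_l\omega_lR^{-l}$, equation (8) gives
$$V_{p'}-V_p=\sum_{t\le j<t'}\eta_jR^j\Sigma_j+\sum_{t'\le j<s}(\eta_j-\eta_j')R^j\Sigma_j.$$
Suppose two choices $\xi,\tilde\xi$ satisfy this and first differ at index $i$, where $t'\le i<s$. Subtraction gives
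$$\sum_{i\le j<s}(\eta_j-\eta_j')R^j(\Sigma_j-\tilde\Sigma_j)=0.$$
Each $\Sigma_j-\tilde\Sigma_j$ here has leading term $\pm2\omega_iR^{-i}$. The coefficient of $R^{s-1-i}$ in the sum is thus nonzero, a contradiction. Q.E.D.

For a positive definite $X_p\in K$, let $\nu_p(X)$ be the largest $\nu$ such that $X-\nu X_p$ is positive semidefinite. It is the least eigenvalue of $X_p^{-1/2}XX_p^{-1/2}$. On $K$ it is continuous and concave, with values in $[0,1]$.

**LEMMA 6:** For every $\theta\in(0,1)$ there are positive definite matrices $X_p\in K$, $p\in\Omega$, such that $\nu_p(X_q)\ge1-\theta$ if $p\le q$, and $\nu_p(X_q)\le\theta$ otherwise.

**PROOF:** Let $R$ be a large real number. Put $\gamma=1/(2N)$, $W_t=R^{-1+\gamma t}$ and $L_t=R^tW_t$. For any nodes $p,q$, of levels $t,t'$, set
$$B_p=\begin{pmatrix}1&0&0\\U_p&L_t&0\\V_p&L_tS_p&W_t\end{pmatrix},$$
so that
$$B_q^{-1}B_p=\begin{pmatrix}1&0&0\\[2pt]\dfrac{U_p-U_q}{L_{t'}}&\dfrac{L_t}{L_{t'}}&0\\[8pt]\dfrac{V_p-V_q-S_q(U_p-U_q)}{W_{t'}}&\dfrac{L_t(S_p-S_q)}{W_{t'}}&\dfrac{W_t}{W_{t'}}\end{pmatrix}.$$

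For a step from $p$ to $q$, the $(3,1)$ entry vanishes by (8), and every entry except the $(1,1)$ entry is $O(R^{-\gamma})$. The matrix thus tends to $\operatorname{diag}(1,0,0)$ as $R\to\infty$. By multiplication the same holds whenever $p<q$. So its operator norm tends to one whenever $p\le q$.

If $p\not\le q$, the norm tends to infinity, as the following cases show.

1. If $t>t'$, the $(2,2)$ entry is at least $R$.
2. If $t\le t'$ and the signs $\eta_j$ differ for some $j\ge t'$, then $U_p-U_q$ has degree at least $t'$. The $(2,1)$ entry has order at least $R^{1/2}$.
3. If $t\le t'$ and the signs $\xi_j$ differ for some $j<t$, then $S_p-S_q$ has degree at least $1-t$. The $(3,2)$ entry has order at least $R^{1/2}$.
4. Otherwise some node $q'\ge p$ has the same level and signs as $q$, but $V_{q'}\ne V_q$ as polynomials. The $(3,1)$ entry for $q'$ tends to zero. The entry for $q$ differs from it by $(V_{q'}-V_q)/W_{t'}$, which has order at least $R^{1/2}$.

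The largest $\nu$ for which $B_qB_q^T-\nu B_pB_p^T$ is positive semidefinite is the inverse square of this norm. Since $\Omega$ is finite, for large $R$ the matrices $B_pB_p^T$ satisfy the required inequalities strictly.

Finally, multiply every $B_p$ on the left by $\operatorname{diag}(1,\varepsilon,\varepsilon)$. This leaves $B_q^{-1}B_p$ unchanged and makes the traces of the $B_pB_p^T$ tend to one as $\varepsilon\to0$. For small $\varepsilon$, division by these traces gives the $X_p$. Q.E.D.

**PROOF OF THEOREM 5:** Extend $f$ to subsets $E\subset\Omega$ as follows. If $E$ is nonempty and has an upper bound among all nodes, let $f(E)$ be the value at its least upper bound, which exists by Lemma 5. If $E$ has no upper bound, put $f(E)=BNe$. Put $f(\emptyset)=-BNe$. Then $|f(E)|\le A_1N$. By (9) and the choice of $e$,
$$\operatorname{dist}(f(E')-f(E),C)\le A_0\quad\text{whenever }E\subset E'.\tag{10}$$

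Choose $\alpha\in(0,1)$ so small that $2A_1N(2^{\alpha|\Omega|}-1)\le1$. Take the matrices of Lemma 6 for a value of $\theta$ to be fixed below, and define
$$E_s(X)=\{p\in\Omega:\ \nu_p(X)^\alpha>s\},\qquad F(X)=\int_0^1f(E_s(X))\,ds.$$
This is the Lovász extension [7] of $f$, evaluated at the numbers $\nu_p(X)^\alpha$. It is continuous, and $\|F\|\le A_1N$.

*The defect is bounded.* Let $y\in C^+$ be a unit vector, and put $u(E)=\max_{E'\subset E}yf(E')$. This set function is increasing, and by (10) it is within $A_0$ of $yf(E)$. So $yF(X)$ is within $A_0$ of
$$\int_0^1u(E_s(X))\,ds=u(\emptyset)+\int_{u(\emptyset)}^{u(\Omega)}M_r(X)^\alpha\,dr,\tag{11}$$
where
$$M_r(X)=\max_{E:\,u(E)>r}\ \min_{p\in E}\nu_p(X).$$

The function $M_r$ is the maximum of at most $2^{|\Omega|}$ concave functions with values in $[0,1]$. Let $\bar M_r$ be their mean. Then $\bar M_r^\alpha$ is concave. Also $\bar M_r\le M_r\le2^{|\Omega|}\bar M_r$, which gives
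$$0\le M_r^\alpha-\bar M_r^\alpha\le2^{\alpha|\Omega|}-1.$$
Replacing $M_r$ by $\bar M_r$ in (11) therefore gives a concave function and changes the value by at most one. Hence $\delta(F)\le2(A_0+1)$.

*The distance is of order $N$.* For $q\in\Omega$ and $\theta^\alpha\le s<(1-\theta)^\alpha$, the set $E_s(X_q)$ is $\{p\in\Omega:p\le q\}$, whose least upper bound is $q$. Since $\alpha$ does not depend on $\theta$, we can fix $\theta$ so small that
$$|F(X_q)-f(q)|\le1\quad(q\in\Omega),\qquad2\theta(A_1+1)N\le\kappa/2.$$

Let $\Phi$ be a $C$-function with $\|\Phi-F\|=D\le N$. For a step from $p$ to $q$ within $\Omega$, Lemma 6 gives $X_q=(1-\theta)X_p+\theta Z$ with $Z\in K$. By (1),
$$\Phi(X_q)-\Phi(X_p)\in C+\theta(\Phi(Z)-\Phi(X_p)).$$
This increment is thus within $\kappa/2$ of $C$. Lemma 4, applied to $h(p)=\Phi(X_p)-f(p)$, yields $D+1\ge\kappa N/16$. Therefore
$$d(F)\ge\min(N,\ \kappa N/16-1).$$
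Divide $F$ by $A_1N$ and let $N$ run through the large even integers. Q.E.D.

**NOTE:** Take $C=\{v\in\mathbb R_+^4:\ v_1+v_2=v_3+v_4\}$, regarded as a cone in its linear span. Applying Theorem 1 to the coordinates of $F_j$ and changing signs gives a statement about ordinary convex functions. There are uniformly bounded convex functions $f_1,\dots,f_4$ on $K$ with $\|f_1+f_2-f_3-f_4\|$ arbitrarily small, while every convex solution of $g_1+g_2=g_3+g_4$ has $\max_i\|f_i-g_i\|$ above a fixed positive number.

Taking the product of $K$ with a cube extends Theorem 5 to every $n\ge5$. By Theorem 4(a), its conclusion is false for $n=1$. For $n=2,3,4$, Theorem 3 excludes a linear estimate for cones that are not simplicial, but I have not decided whether $\|F\|\le1$ and $\delta(F)\to0$ force $d(F)\to0$. The best exponent in Theorem 4(b) for $n\ge2$ is also left open.
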